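\documentclass[letterpaper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\title{The Regret Exponents of Multi-armed Bandits with Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The standard approach to bandits with missing outcomes is to identify the expected rewards from a graphical model of missingness, and then to obtain regret of order $\sqrt T$. We show that identification does not imply this rate, and we determine all the rates that are possible. Every finite missingness graph with probabilities bounded away from zero, in which the action can affect the outcome, has minimax regret $T^\beta$ up to a logarithmic factor. The exponents $\beta$ that occur are exactly the rational numbers in $[1/2,1]$. Each exponent below one is attained by a graph with binary variables in which every expected reward is identified. In particular, for every rational $s\in(0,1)$ there is a missingness graph whose mean outcome is identified and has minimax estimation rate $N^{-s/2}$. The intermediate exponents require missing mediators. When only the outcome can be missing, the exponent is $1/2$ or $1$, and we give a graphical criterion that decides which.
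\end{abstract}

\section{Introduction}

A multi-armed bandit (MAB) algorithm learns from the outcomes of its actions, and in practice many of those outcomes are never recorded. Patients leave a trial because they feel worse, and customers rate a product because they feel strongly about it. The side measurements that could explain who responded are often incomplete as well. Before deploying an algorithm in such an environment, one would like to know how much regret the missingness mechanism makes unavoidable.

Assumptions about the mechanism are commonly expressed by a missingness graph \cite{MP}. There is an extensive theory of which quantities such a graph identifies \cite{NBS,GN}. Its identification formulas are smooth functions of observed probabilities, so for finite alphabets and under positivity they give estimators with error $N^{-1/2}$. An outcome that affects its own missingness can be handled with a shadow variable and a completeness condition \cite{DH}. Recent work studies the loss of identification when completeness fails \cite{CSX}, and the loss of precision when it nearly fails \cite{Bu}. For causal effects, Schulman and Srivastava \cite{SS} showed that identification can be very badly conditioned in large graphs. For a fixed graph under positivity, this affects the constant and leaves the rate unchanged.

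The closest work is that of Mahrooghi, Moradi, Akbari and Kiyavash \cite{MMAK}, who asked how the missingness mechanism affects achievable regret. They treat outcomes missing completely at random (MCAR), at random (MAR) and not at random (MNAR), as well as missing mediators. In each case they identify the expected rewards and obtain regret $\widetilde O(\sqrt T)$. Their MNAR results assume completeness and a known bound on a condition number. Another related subject is partial monitoring. Finite games have regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ \cite{Ba}, whereas games with infinitely many outcomes realize every exponent in $[1/2,1]$ \cite{La}. Neither result says what a missingness graph can do. A graph offers no loss or feedback function to design: it only lists which variables may depend on which.

We answer the question of \cite{MMAK} at the level of exponents, for all finite graphs. Our main result is that every rational number in $(1/2,1)$ is the regret exponent of a binary graph in which all expected rewards are identified. To our knowledge, no finite missingness graph with probabilities bounded away from zero was previously known to identify a mean that cannot be estimated at rate $N^{-1/2}$. Two further results complete the picture. First, a single algorithm is optimal up to a logarithm for every graph, and the exponent is always rational. Second, graphs in which only the outcome is missing obey a dichotomy.

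Section~\ref{sec:setup} defines the model. Section~\ref{sec:general} gives the bounds that hold for every graph. Section~\ref{sec:outcome} treats missing outcomes, and Section~\ref{sec:mediators} presents the main construction. Limitations are discussed in Section~\ref{sec:conc}. The algorithm and all proofs are in the appendix.

\section{Formalization and Problem Setup}\label{sec:setup}

There are $n\ge2$ arms. A \emph{missingness graph} $G$ is a directed acyclic graph with three kinds of vertices:
\begin{itemize}
\item the action $A\in\{1,\dots,n\}$, which has no parents;
\item \emph{substantive} variables, namely the outcome $Y\in\mathcal Y\subset[0,1]$ and any number of mediators;
\item indicators $O^V\in\{0,1\}$ for some of the substantive variables $V$.
\end{itemize}
Indicators have no substantive children. Each variable has a finite alphabet with at least two values, which is specified as part of $G$. We assume that $A$ is an ancestor of $Y$, since otherwise every policy has zero regret.

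An \emph{instance} $\nu$ assigns to each vertex other than $A$ a table of conditional probabilities given its parents. Pulling arm $a$ draws all variables afresh with $A=a$. The agent sees all indicators, all variables that have no indicator, and each $V$ with $O^V=1$. Let $\mathcal Z$ be the set of possible observations, $Q_a$ the law of the observation, and $\mu_a=\E[Y\mid A=a]$.

\begin{assumption}[Positivity]\label{as:pos}
All table entries are at least $\eta$, a known positive constant smaller than the reciprocal of the alphabet size of every vertex other than $A$.
\end{assumption}

No completeness or faithfulness condition is imposed. The minimax regret is
\[
R_T^*(G)=\inf_\pi\sup_\nu\E[R_T(\pi,\nu)],\qquad R_T=\sum_{t=1}^T\big(\max_a\mu_a-\mu_{a_t}\big),
\]
where $\nu$ ranges over the instances that satisfy Assumption~\ref{as:pos}. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $G$, $\eta$ and $n$, and $\|\cdot\|$ is the maximum norm. We say that $G$ has \emph{regret exponent} $\beta$ if $T^\beta\lesssim R_T^*(G)\lesssim T^\beta\log T$ for large $T$.

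Primes refer to a second instance $\nu'$. The \emph{means are identified} if $Q_a=Q'_a$ for all $a$ implies $\mu_a=\mu'_a$ for all $a$. The \emph{order is identified} if no two instances with $Q_a=Q_a'$ for all $a$ have $\mu_1>\mu_2$ and $\mu'_1<\mu'_2$.

\section{MAB with an Arbitrary Missingness Graph}\label{sec:general}

We first reduce regret to a comparison of two instances, in the spirit of the modulus of continuity of Donoho and Liu \cite{DL}. Write $\Delta=\mu_1-\mu_2$, $\Delta'=\mu'_2-\mu'_1$ and $h_a=\|Q_a-Q'_a\|$, and define
\[
\Psi(T)=\sup_{\nu,\nu':\ \Delta,\Delta'>0}\ \min\Big\{T\Delta,\ T\Delta',\ \frac{\Delta'}{h_1^2},\ \frac{\Delta}{h_2^2}\Big\}.
\]
Division by zero gives $+\infty$. Algorithm~1 (Appendix~\ref{apx:alg}) pulls the arm whose past pulls have the smallest worst-case cost over a confidence set. This is a form of regret balancing \cite{APP}.

\begin{theorem}[Regret guarantee for Algorithm 1]\label{th:upper}
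For every graph and every instance, $\E[R_T]\lesssim\Psi(T)\log T+1$.
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{th:lower}
For every graph, $R_T^*(G)\gtrsim\Psi(T)$.
\end{theorem}

\begin{corollary}\label{co:rational}
Every missingness graph has a regret exponent, and it is a rational number in $[1/2,1]$. It is less than one if and only if the order is identified.
\end{corollary}

We shall use the following consequence of the definition of $\Psi$. Let $h=\max\{h_1,h_2\}$ and $s\in(0,1]$. If $|\Delta+\Delta'|\lesssim h^s$ for all pairs of instances, then
\begin{equation}\label{eq:holder}
\Psi(T)\lesssim\sup_{h>0}\,h^s\min\{T,h^{-2}\}=T^{1-s/2}.
\end{equation}

\section{MAB with Missing Outcome}\label{sec:outcome}

Suppose that $O^Y$ is the only indicator. A \emph{masking path} is a directed path
\[
A\to\cdots\to Z_0\to Z_1\to\cdots\to Z_r\to O^Y,\qquad r\ge0,
\]
in which $Z_0$ is a parent of $Y$ and $Z_1,\dots,Z_r,O^Y$ are children of $Y$. We allow $Z_0=A$.

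\begin{theorem}[Dichotomy]\label{th:dich}
Let $O^Y$ be the only indicator of $G$. The regret exponent is $1/2$ if
\begin{itemize}
\item[(i)] $Y$ is not a parent of $O^Y$, or
\item[(ii)] $Y$ is binary and there is no masking path.
\end{itemize}
In every other case the exponent is $1$ for all sufficiently small $\eta$.
\end{theorem}

\paragraph{Discussion 1.} The MNAR graph of \cite{MMAK} contains $A\to Y\to O^Y$ and the masking path $A\to O^Y$. Its regret is therefore linear unless an assumption such as completeness is added. For a binary outcome, deleting either $A\to Y$ or $A\to O^Y$ gives exponent $1/2$, although the means remain unidentified. The idea behind (ii) is known in the basic case: the treatment can serve as a shadow variable \cite{CMB}, and when it is irrelevant the effect is identified to be zero \cite[Theorem 2]{Zu}. Theorem~\ref{th:dich} makes this uniform and finds all graphs for which it works.

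\section{MAB with Missing Outcome and Mediators}\label{sec:mediators}

The dichotomy fails as soon as graphs with missing mediators are allowed. The following is our main result.

\begin{theorem}[Identification with any rational exponent]\label{th:main}
For every rational $s\in(0,1)$ there is a missingness graph $G_s$, in which every variable other than $A$ is binary, such that the following hold for every $\eta\le1/4$.
\begin{itemize}
\item[(a)] Any two instances satisfy $|\mu_a-\mu'_a|\lesssim\|Q_a-Q'_a\|^s$ for every arm. In particular, the means are identified.
\item[(b)] There is $c_0>0$ such that, for all small $\eps>0$, there are two instances with
\[
\mu_1=\tfrac12+c_0\eps^s,\qquad \mu'_1=\tfrac12-c_0\eps^s,\qquad \|Q_1-Q'_1\|\lesssim\eps .
\]
They agree on all other arms, whose means are $1/2$.
\end{itemize}
\end{theorem}

\begin{corollary}[All regret exponents]\label{co:main}
Let $\eta\le1/4$. The graph $G_s$ has regret exponent $1-s/2$, and the minimax absolute error for estimating $\mu_a$ from $N$ pulls of arm $a$ is of order $N^{-s/2}$. The set of regret exponents of missingness graphs is exactly $\mathbb Q\cap[1/2,1]$.
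\end{corollary}

\subsection{The graph}

The construction follows the Engel expansion of $s$. Set $s_1=s$ and, while $s_i>0$,
\begin{equation}\label{eq:engel}
r_i=\lceil1/s_i\rceil-1,\qquad s_{i+1}=(r_i+1)s_i-1 .
\end{equation}
Then $r_i\ge1$, $r_is_i<1$ and $0\le s_{i+1}<s_i$. The numbers $s_i$ have a common denominator, so $s_{m+1}=0$ for some $m$. The graph has $m$ blocks. The outcome takes values in $\{0,1\}$ and the mediators in $\{-1,1\}$. The action is a parent of every vertex, and we omit it from the description.

\paragraph{Substantive variables.} The \emph{spine} is a directed path that starts at a variable $X$, runs through blocks $1,\dots,m$, and ends at $Y$. With $r=r_i$ and the block index suppressed, its part in block $i$ is
\[
F_1\to\cdots\to F_r\Rightarrow H_r\to K_r\Rightarrow H_{r-1}\to K_{r-1}\Rightarrow\cdots\Rightarrow H_1\to K_1 .
\]
We write $C=F_1$ and $L=H_r$, and we write $C_i$ for the variable $C$ of block $i$. The edges marked $\Rightarrow$ are \emph{keyed}. The head of each keyed edge has one more parent, its own \emph{key} $U$. Keys have no parents, and every key is also a parent of $Y$. The remaining spine edges, except the one into $Y$, are \emph{plain}.

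Each block also contains \emph{probes} $J_1,\dots,J_r$, with parents
\[
\mathrm{pa}(J_1)=\{C,K_1\},\qquad \mathrm{pa}(J_j)=\{C,L,H_{j-1},J_1,\dots,J_{j-1}\}\quad(j\ge2).
\]

\paragraph{Indicators.} The probes and the variables $L$ are always observed. Every other substantive variable has an indicator. The indicators are ordered as follows.
\begin{enumerate}
\item The \emph{opening} indicators come first. These are $O^Y$, $O^X$ and those of the keys. Each has parent $X$.
\item The blocks follow in order. Within a block, the \emph{direct} indicators come first. These are $O^{K_j}$ for $j\le r$ and $O^{H_j}$ for $j<r$, and each has parent $C$. Then come $O^{F_1},\dots,O^{F_r}$, where $O^{F_j}$ has parents $H_j,K_j,L,J_1,\dots,J_j$.
\end{enumerate}
In addition, every indicator has all earlier indicators as parents. Every indicator of a block also has as parents all variables $F_j$, $J_j$ and $L$ of earlier blocks.

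\subsection{Where the exponent comes from}

The following account is informal; the proof is in Appendix~\ref{apx:main}. Suppose that two instances give $C$ laws that differ by $d$, while their observations differ by $\eps$. Let $\kappa_1$ measure the dependence between $C$ and $K_1$ that is created by conditioning on $J_1$. For $j\ge2$, let $\kappa_j$ be the strength of $K_j\Rightarrow H_{j-1}$ with its key averaged out.

If all these links are strong, then $(L,J_1)$ is a good shadow variable for $C$. This gives $d\kappa_1\cdots\kappa_r\lesssim\eps$. If the $j$th link is weak, then $F_j$ is nearly missing at random and reveals the law of $C$. This gives $d\lesssim\kappa_j$. Using the first link to conceal the difference also disturbs the next block. If that block can conceal only $d^+$, we get the stronger bound $d\lesssim\kappa_1d^+$. Together these give $d^{r+1}\lesssim\eps d^+$, which is the recursion \eqref{eq:engel}.

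All of this requires the plain edges to be strong, which a graph cannot enforce. However, every directed path from $X$ to $Y$ uses all of them. A weak plain edge therefore reduces the effect of $X$ on the mean at least as much as it harms identification. The keys let this effect pass through the links even when the $\kappa_j$ are small. The pattern $C\to O^{K_1}\to O^C\leftarrow K_1$ is borrowed from the criss-cross structure of Nabi and Bhattacharya \cite{NB}.

\paragraph{Discussion 2.} In $G_s$ the outcome is MAR given $(A,X)$, as in the missing-mediator setting of \cite{MMAK}. Under Assumption~\ref{as:pos}, any expression built from probabilities of observable events by addition, multiplication and division is Lipschitz. By Theorem~\ref{th:main}(b), no such expression equals $\mu_a$ in $G_s$. Hence no identification procedure that returns only such expressions can be complete for means in missingness graphs with binary variables.

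\section{Limitations and Concluding Remarks}\label{sec:conc}

Identification of the means is neither necessary nor sufficient for regret of order $\sqrt T$, and the possible exponents are exactly the rationals in $[1/2,1]$. Our bounds concern the horizon. They leave a logarithmic gap and do not track the dependence on $n$, $\eta$ or the size of the graph. Algorithm~1 solves polynomial optimization problems, and we do not claim that it is efficient. The graphs $G_s$ were built for the proof, and their analysis uses the fact that the variables are binary. We do not know how often intermediate exponents arise in applications, nor a graphical rule that gives the exponent when mediators are missing.

\appendix
\begin{center}\Large\bfseries Appendix\end{center}
Appendix~\ref{apx:alg} states the algorithm. Appendix~\ref{apx:proofs} proves the results of Sections~\ref{sec:general} and~\ref{sec:outcome}. Appendix~\ref{apx:main} proves the main theorem and its corollary.

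\section{Main Algorithm}\label{apx:alg}

\textbf{Algorithm 1.} The input is $G$, $\eta$ and $T\ge2$. Set $\ell=\log(2n|\mathcal Z|T)$. Let $N_a$ be the number of past pulls of arm $a$, and $\widehat Q_a$ the empirical law of its observations. In each round:
\begin{enumerate}
\item Let $\mathcal C$ be the set of instances with $N_a\|Q_a-\widehat Q_a\|^2\le\ell$ for every arm pulled so far.
\item For all arms $a,b$, compute $B_{ab}=\max_{\nu\in\mathcal C}(\mu_b-\mu_a)^+$. Set $B_{ab}=0$ if $\mathcal C$ is empty.
\item Pull an arm that minimizes $N_a\max_bB_{ab}$.
\end{enumerate}

\section{Technical Proofs}\label{apx:proofs}

The set of instances is compact. It is closed under permuting the arms and under replacing one arm by a copy of another. The \emph{discrepancy} of a quantity is the absolute difference between its values in two instances. Every possible event has probability bounded away from zero. Therefore sums, products and ratios of probabilities with discrepancy $O(e)$ again have discrepancy $O(e)$. We use this without further mention.

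For a substantive variable $V$, let $\chi_V$ equal $1$ and $-1$ at two of its values and $0$ elsewhere. Let $\chi_A$ equal $1$ at arm $1$ and $-1$ at all other arms.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ the true instance lies in $\mathcal C$ in every round. Work on this event, fix a round, and put $w=4\ell\Psi(T)$. We claim that
\[
\min\{N_aB_{ab},\,N_bB_{ba}\}\le w\qquad\text{for all }a,b.
\]
By symmetry take $(a,b)=(1,2)$, and assume that both products are positive. Choose $\nu,\nu'\in\mathcal C$ with $\Delta=B_{21}$ and $\Delta'=B_{12}$. Then $h_j^2\le4\ell/N_j$ and $N_j\le T$ for $j=1,2$. Each of the four terms defining $\Psi$ is thus at least $\min\{N_1\Delta',N_2\Delta\}/(4\ell)$, which proves the claim.

Say that $a$ \emph{beats} $b$ if $N_aB_{ab}\le w$. We use the greedy argument of \cite{CL}. Repeatedly select a remaining arm with the largest count, and remove all arms that it beats, including itself. Let $a$ be the last arm selected. No earlier selected arm beats $a$, so by the claim $a$ beats all selected arms. Every arm $b$ is beaten by a selected arm $b'$, and $N_{b'}\ge N_a$. Since $B_{ab}\le B_{ab'}+B_{b'b}$,
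\[
N_aB_{ab}\le N_aB_{ab'}+N_{b'}B_{b'b}\le2w .
\]
So the arm that is pulled has index at most $2w$. Its index bounds the regret from its past pulls. Applying this at the last pull of each arm gives $\E[R_T]\le n(2w+1)+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $\nu,\nu'$ with $\Delta,\Delta'>0$, and let $\psi$ be the minimum in the definition of $\Psi$. In both instances make arms $3,\dots,n$ copies of arm $2$. Observations then come from two i.i.d.\ streams, one for arm $1$ and one for the rest. By positivity, $\mathrm{KL}(Q_a,Q'_a)\le c_1h_a^2$ for a constant $c_1\ge1$. Put
\[
m_1=\frac{\psi}{4c_1\Delta'},\qquad m_2=\frac{\psi}{4c_1\Delta}.
\]
Since $m_1+m_2\le T$, one of the two streams reaches its threshold $m_j$ within $T$ pulls. Let $E$ be the event that the first stream does so first. This event is determined by the policy's randomness and by fewer than $m_j$ observations from stream $j$, for $j=1,2$. The divergence between the two laws of these data is at most $c_1(m_1h_1^2+m_2h_2^2)\le1/2$. Pinsker's inequality gives $P_\nu(E^c)+P_{\nu'}(E)\ge1/2$. The regret is at least $\psi/(4c_1)$ on $E^c$ under $\nu$, and on $E$ under $\nu'$. Hence $R_T^*\ge\psi/(16c_1)$.
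\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:rational}]
The quantities $Q_a$ and $\mu_a$ are polynomials in the table entries. By the Tarski--Seidenberg theorem, $\Psi$ is a semialgebraic function of the real variable $T$. A semialgebraic function that is eventually positive is asymptotic to $cT^\beta$ with $c>0$ and $\beta\in\mathbb Q$, by its Puiseux expansion; see \cite{BCR} for both facts.

Clearly $\Psi(T)\le T$. For a lower bound, choose a directed path from $A$ to $Y$. Give each edge $V\to V'$ on it the transition density $1+\theta\chi_V\chi_{V'}$ with respect to the uniform law, and make all other tables uniform. Use a small constant $\theta$, multiplied on the first edge by $\pm T^{-1/2}$. The two resulting instances have opposite gaps of order $T^{-1/2}$ and $h\lesssim T^{-1/2}$. Thus $\Psi(T)\gtrsim\sqrt T$. With Theorems~\ref{th:upper} and~\ref{th:lower}, this proves the first statement.

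If the order is not identified, one fixed pair gives $\Psi(T)\gtrsim T$. Conversely, if $\Psi(T)\gtrsim T$, there are pairs with $\Delta,\Delta'\gtrsim1$ and $h\to0$. Take a limit pair and copy arm $2$ to the remaining arms. This shows that the order is not identified.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dich}]
\emph{Upper bounds.} By \eqref{eq:holder}, it suffices to show that $\mu_1-\mu_2$ has discrepancy $O(h)$. We restrict $A$ to $\{1,2\}$ and write $\approx$ for equality up to $O(h)$. In case (i), the table of $O^Y$ consists of observable conditional probabilities. Dividing the complete-case probabilities by it recovers the law of the substantive variables, with discrepancy $O(h)$.

Now assume (ii), with $Y$ a parent of $O^Y$. After an affine change, $\mathcal Y=\{0,1\}$. Let $\mathbf D$ consist of $O^Y$ and the children of $Y$ that reach $O^Y$ by a directed path of children of $Y$. Let $\mathbf S$ be the set of parents of $\mathbf D$ outside $\mathbf D\cup\{Y\}$.

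The table of any vertex other than $Y$ and its children is observable. Divide all these tables out of the complete-case probabilities. A child of $Y$ outside $\mathbf D$ has no child in $\mathbf D$, so these children can be summed out in reverse topological order. Then sum over $\mathbf D\setminus\{O^Y\}$. We find that
\[
P(Y=y\mid \mathrm{pa}(Y)=x)\,\gamma(y,u)
\]
has discrepancy $O(h)$. Here $u$ is any value of $\mathbf S$ compatible with $x$, and $\gamma(y,u)\in[\eta,1]$ is an average of observation probabilities.

Let $\mathbf B=\mathbf S\cap\mathrm{pa}(Y)$ and $f(x)=P(Y=1\mid x)$. Take $x,\tilde x$ that agree on $\mathbf B$, and one $u$ compatible with both. With $\lambda_y=\gamma(y,u)/\gamma'(y,u)$, we have $f'\approx\lambda_1f$ and $1-f'\approx\lambda_0(1-f)$ at both $x$ and $\tilde x$. For $d=f(x)-f(\tilde x)$ this gives $d'\approx\lambda_1d$ and $d'\approx\lambda_0d$. Hence
\[
d'\approx\big(\lambda_1f(x)+\lambda_0(1-f(x))\big)d\approx d .
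\]
As there is no masking path, $\mathbf B$ contains neither $A$ nor a descendant of $A$. Its law is therefore the same for both arms. Draw $\mathbf B$, and given $\mathbf B$ draw $x$ under arm $1$ and $\tilde x$ under arm $2$ independently. Then $\mu_1-\mu_2=\E[f(x)-f(\tilde x)]$. The weights in this average are observable, so its discrepancy is $O(h)$.

\emph{Lower bounds.} We give two instances, indexed by $\pm$, with the same observed laws and opposite nonzero gaps. Densities are relative to uniform laws. Variables that are not mentioned are independent and uniform. All tables are strictly positive, so Assumption~\ref{as:pos} holds for small $\eta$.

Given a masking path, let $A,\dots,Z_0,\dots,Z_r,Y$ be a Markov chain in this order. Its transition densities are $1+\frac12\chi_V\chi_{V'}$, except for the last, which is $1\pm\frac12\chi_{Z_r}\chi_Y$. This law factorizes according to $G$, because
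\[
P(y,z_1,\dots,z_r\mid z_0)=P(y\mid z_0)\prod_{j=1}^rP(z_j\mid z_{j-1},y).
\]
Observe $Y$ with probability $\frac38/(1\pm\frac12\chi_{Z_r}\chi_Y)$. Neither the complete-case probabilities nor the law of the mediators depends on the sign, and together they determine $Q_a$. The gap $\mu_1-\mu_2$ is a nonzero constant times the sign.

Finally, let $|\mathcal Y|\ge3$, with $Y$ a parent of $O^Y$. Let $\bar y$ be the average of $\mathcal Y$. The functions $1,y,y^2$ are linearly independent on $\mathcal Y$. So there is a function $\xi$ with $|\xi|\le1/2$ that is orthogonal to $1$ and $y$ but not to $y^2$. Take a directed path $A\to\cdots\to Z\to Y$, with densities $1+\frac12\chi_V\chi_{V'}$ up to $Z$. Give $Y$ the conditional density
\[
\big(1+\chi_Z\xi(y)\big)\big(1\pm\tfrac12(y-\bar y)\big),
\]
and observe it with probability $\frac38/(1\pm\frac12(y-\bar y))$. The observed laws again agree. The gap is a positive multiple of $\pm\sum_yy^2\xi(y)\ne0$.
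\end{proof}

\section{Theoretical Results on Missing Outcome and Missing Mediators}\label{apx:main}

In $G_s$ each arm has its own tables, so we fix one arm and drop it from the notation. The \emph{record} $W_i$ consists of the opening indicators, the value of $X$ if observed, and everything observed in blocks $1,\dots,i-1$, including their indicators. The construction has three properties that we use throughout.
\begin{itemize}
\item[(P1)] After $Y$ and the keys are summed out, the spine is a Markov chain, and the tables of the probes and indicators are unchanged.
\item[(P2)] The record $W_i$ involves no descendant of $C_i$.
\item[(P3)] Given $C_i$, the other substantive variables of block $i$, together with $C_{i+1}$, are independent of $W_i$ and the direct indicators of block $i$.
\end{itemize}

\subsection{Proof of Theorem~\ref{th:main}(a)}

Let $P,P'$ be the two laws and $\eps=\|Q-Q'\|$. The \emph{strength} of a spine edge is the absolute determinant of its transition matrix in (P1). Let $\rho_0$ be the strength of $X\to C_1$. Let $\rho_i$ be the product of the strengths of the plain edges with tail in block $i$. For a row vector $v$ and a $2\times2$ matrix $\Gamma$ with bounded entries, multiplication by the adjugate gives
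\begin{equation}\label{eq:adj}
|\det\Gamma|\,\|v\|\lesssim\|v\Gamma\| .
\end{equation}

\begin{lemma}[Weak link]\label{le:link}
Let $(\xi,\zeta)$ have a mass function of the form $f(\xi)\,\Gamma(k(\xi),u(\zeta))\,g(\zeta)$. Here $f,g\ge0$, the functions $k,u$ are binary, and $\Gamma$ is a stochastic matrix with entries at least $\eta$. Then conditioning on any possible event determined by $\xi$ changes the law of $\zeta$ by $O(|\det\Gamma|)$ in total variation.
\end{lemma}
\begin{proof}
The two rows of $\Gamma$ differ by $|\det\Gamma|$ in each entry, so their ratios are $1+O(|\det\Gamma|)$. Hence all conditional laws of $\zeta$ given $\xi$ are within $O(|\det\Gamma|)$ of each other. The same holds for their mixtures.
\end{proof}

Call a value of $W_i$ \emph{good} if all variables $F_j$ of earlier blocks are observed in it. A good value fixes all parents that the indicators of block $i$ have outside that block. Let $D_i$ be the largest discrepancy of $P(W_i=w,C_i=c)$ over good $w$ and $c=\pm1$. Set $D_{m+1}=1$.

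\begin{lemma}[One block]\label{le:block}
With $r=r_i$, we have $\rho_iD_i\lesssim(\eps D_{i+1})^{1/(r+1)}+\eps^{1/r}$.
\end{lemma}
\begin{proof}
Fix a good $w$ and values of the direct indicators of block $i$. Let $E$ be the corresponding observable event. Put
\[
p(c)=P(E,C=c),\qquad v=p-p',\qquad d=\rho_i\|v\|.
\]
It suffices to bound $d$. Note that $v(1)+v(-1)=O(\eps)$. Define
\[
\gamma(c,l)=P(L=l\mid C=c),\qquad \iota(c,k)=P(J_1=1\mid C=c,K_1=k),\qquad\kappa_1=|\det\iota| .
\]
For $2\le j\le r$, let $\kappa_j$ be the strength of $K_j\Rightarrow H_{j-1}$. If $r=1$, set $\kappa_2=0$.

\emph{Step 1: the law of the block given $C$.} Consider the event that $W_i=w$ and all direct indicators equal $1$. On it, every parent of $O^{F_1},\dots,O^{F_r}$ is observed. The corresponding table entries therefore have discrepancy $O(\eps)$. Divide them out of the probabilities of a fully observed block, and normalize for each $c$. By (P3), the result is the law of the substantive variables of the block given $C=c$. This law thus has discrepancy $O(\eps)$. In particular, so do $\gamma$, $\iota$, each $\kappa_j$, and the transition matrix from $C$ to each $F_j$.

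\emph{Step 2: the shadow variable.} Let $\psi(c,l)=P(J_1=1\mid C=c,L=l)$. The probabilities $P(E,L=l)$ and $P(E,L=l,J_1=1)$ are observable. By (P3) and Step 1,
\[
\sum_cv(c)\gamma(c,l)=O(\eps),\qquad\sum_cv(c)\gamma(c,l)\psi(c,l)=O(\eps).
\]
Eliminating either coordinate of $v$ gives $\|v\|\,|\psi(1,l)-\psi(-1,l)|\lesssim\eps$ for both $l$. Hence $\|v\|\,|\det\psi|\lesssim\eps$. Moreover $\psi(c,l)=\sum_k\iota(c,k)P(K_1=k\mid L=l)$, so $|\det\psi|\ge\rho_i\kappa_1\cdots\kappa_r$. Therefore
\begin{equation}\label{eq:shadow}
d\,\kappa_1\cdots\kappa_r\lesssim\eps .
\end{equation}

\emph{Step 3: the links $j\ge2$.} Refine $E$ to an observable event $E_j$ by fixing $L$, $J_1,\dots,J_j$ and $O^{F_1},\dots,O^{F_{j-1}}$. Sum out all later probes, indicators and blocks. Given $E_j$, the only factor that joins
\[
\xi=(H_r,K_r,\dots,H_j,K_j,O^{F_j})\quad\text{to}\quad\zeta=(F_1,\dots,F_r,H_{j-1},K_{j-1},\dots,H_1,K_1)
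\]
is the transition matrix of $K_j\Rightarrow H_{j-1}$; recall that $H_r=L$ is fixed. By Lemma~\ref{le:link},
\[
P(F_j=f\mid E_j)=P(F_j=f\mid E_j,O^{F_j}=1)+O(\kappa_j).
\]
The probability on the right is observable. The same relation holds for $P'$, with $\kappa'_j=\kappa_j+O(\eps)$. Multiplying by $P(E_j)$ and summing over the refinements shows that $P(E,F_j=f)$ has discrepancy $O(\kappa_j+\eps)$. As a vector in $f$, this probability is $p$ times the transition matrix from $C$ to $F_j$. That matrix has absolute determinant at least $\rho_i$. By Step 1 and \eqref{eq:adj},
\begin{equation}\label{eq:links}
d\lesssim\kappa_j+\eps\qquad(2\le j\le r).
\end{equation}

\emph{Step 4: the first link.} Fix $l$, and let $E^*=E\cap\{L=l,J_1=1,O^C=1\}$. Let $\pi(u,k)$ be the table entry for $O^C=1$ at $H_1=u$ and $K_1=k$, with the other parents as in $E^*$. Put $x(k)=\sum_uP(H_1=u,K_1=k\mid L=l)\,\pi(u,k)$. Then
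\[
P(E^*,C=c)=p(c)\,\gamma(c,l)\,(\iota x)(c).
\]
This is observable, so by Step 1 we have $p'(c)/p(c)=(\iota x)(c)/(\iota x')(c)+O(\eps)$. Let $\tau=|x(1)x'(-1)-x(-1)x'(1)|$. By multiplicativity of the determinant, the two values of $(\iota x)(c)/(\iota x')(c)$ differ by $O(\kappa_1\tau)$. Also, the $p$-weighted average of $p'/p$ is $1+O(\eps)$. It follows that
\begin{equation}\label{eq:tau}
\|v\|\lesssim\eps+\kappa_1\tau .
\end{equation}

We claim that $\rho_i\tau\lesssim e$, where $e=D_{i+1}+\kappa_2+\eps$. This is trivial for $i=m$. For $i<m$, let $\alpha$ be the transition matrix of $K_1\to C_{i+1}$. By (P2), $\alpha(k,\cdot)$ is the law of $C_{i+1}$ given a good value of $W_{i+1}$ that shows $K_1=k$. So $\alpha$ has discrepancy $O(D_{i+1})$. For fixed $c$,
\begin{equation}\label{eq:next}
P(E^*,C=c,C_{i+1}=\cdot\,)=y\alpha,\qquad y(k)=p(c)\gamma(c,l)\iota(c,k)x(k).
\end{equation}
We show that the left side has discrepancy $O(e)$. If $r=1$, it is a sum over good values of $W_{i+1}$, and there is nothing more to prove. If $r\ge2$, fix also $J_2$, which gives an observable event $\widetilde E\subset E^*\cap\{C=c\}$. Given $\widetilde E$, apply Lemma~\ref{le:link} to the edge $K_2\Rightarrow H_1$, with
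\[
\xi=(H_r,K_r,\dots,H_2,K_2,\ J_3,\dots,J_r,\ O^{F_2},\dots,O^{F_r}),\qquad\zeta=(H_1,K_1,C_{i+1}).
\]
Conditioning further on $O^{F_2}=\dots=O^{F_r}=1$ changes the law of $C_{i+1}$ by $O(\kappa_2+\eps)$ in either instance. The resulting event is a union of good values of $W_{i+1}$, so the resulting conditional law has discrepancy $O(D_{i+1})$. Multiplying by $P(\widetilde E)$ and summing over $J_2$ gives the bound $O(e)$.

Now \eqref{eq:adj} and \eqref{eq:next} give $|\det\alpha|\,\|y-y'\|\lesssim e$. By Step 1,
\[
\tau\lesssim|y(1)y'(-1)-y(-1)y'(1)|+\eps\lesssim\|y-y'\|+\eps .
\]
Since $\rho_i\le|\det\alpha|$, the claim follows. With \eqref{eq:tau} we obtain
\begin{equation}\label{eq:first}
d\lesssim\eps+\kappa_1D_{i+1}+\kappa_1\kappa_2 .
\end{equation}

\emph{Step 5: combining the bounds.} If $d$ is at most a large constant times $\eps$, we are done. Otherwise the terms $\eps$ in \eqref{eq:links} and \eqref{eq:first} can be dropped. Then $\kappa_j\gtrsim d$ for $2\le j\le r$, and one of two cases holds. If $\kappa_1D_{i+1}\gtrsim d$, then \eqref{eq:shadow} gives $d^{r+1}\lesssim\eps D_{i+1}$. If $\kappa_1\kappa_2\gtrsim d$, then $r\ge2$ and \eqref{eq:shadow} gives $d^r\lesssim\eps$.
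\end{proof}

Let $\Pi_i=\rho_i\cdots\rho_m\le1$ and $\Pi_{m+1}=1$. We show by backward induction that $\Pi_iD_i\lesssim\eps^{s_i}$, with the convention $\eps^0=1$. This holds for $i=m+1$. By Lemma~\ref{le:block} and \eqref{eq:engel},
\[
\Pi_iD_i\lesssim(\eps\,\Pi_{i+1}D_{i+1})^{1/(r_i+1)}+\eps^{1/r_i}\lesssim\eps^{(1+s_{i+1})/(r_i+1)}+\eps^{1/r_i}\lesssim\eps^{s_i}.
\]

It remains to pass from $C_1$ to the mean. The only substantive parent of an opening indicator is $X$, and all values of $W_1$ are good. So $P(C_1=c\mid X=x)=P(C_1=c\mid X=x,O^X=1)$ has discrepancy $O(D_1)$, as does $P(C_1=c)$. By \eqref{eq:adj},
\[
\rho_0\,|P(X=1)-P'(X=1)|\lesssim D_1 .
\]
Similarly, $\phi(x)=\E[Y\mid X=x]=\E[Y\mid X=x,O^X=O^Y=1]$ has discrepancy $O(\eps)$. The keys are independent of $X$. Given the keys, the spine including $Y$ is a binary Markov chain whose plain edges have the same transition matrices as before. Multiplying determinants and averaging over the keys gives $|\phi(1)-\phi(-1)|\le\rho_0\Pi_1$. Since $\mu=\E[\phi(X)]$,
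\[
|\mu-\mu'|\lesssim\eps+\rho_0\Pi_1|P(X=1)-P'(X=1)|\lesssim\eps+\Pi_1D_1\lesssim\eps^s .
\]
This proves part (a). \qed

\subsection{Proof of Theorem~\ref{th:main}(b)}

Let $t=\pm\delta\eps^s$, where $\delta>0$ is a small constant. We construct a reference law $P_0$ and a law $P_t$ whose observed laws are within $O(\eps)$. Implied constants do not depend on $\delta$ or $\eps$.

\paragraph{Substantive tables.} In block $i$ set
\[
\kappa_1=\eps^{s_i-s_{i+1}},\qquad\kappa_2=\dots=\kappa_r=\eps^{s_i}.
\]
These numbers tend to zero with $\eps$, and \eqref{eq:engel} gives
\begin{equation}\label{eq:product}
\eps^{s_i}\kappa_1\cdots\kappa_r=\eps .
\end{equation}
The mean of $X$ is $0$ under $P_0$ and $t$ under $P_t$. All other substantive tables are common to the two laws. The keys are uniform, and the remaining tables are given by their conditional means:
\begin{align*}
\E[V'\mid V]&=\tfrac12V\quad\text{on plain edges }V\to V', &\E[L\mid F_r,U]&=\tfrac14F_rU,\\
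\E[H_{j-1}\mid K_j,U]&=\tfrac14K_j(U+\kappa_j), &\E[J_1\mid C,K_1]&=\tfrac14\kappa_1CK_1,\\
\E[J_j\mid\mathrm{pa}(J_j)]&=\tfrac14C\big(H_{j-1}-\E_0[H_{j-1}\mid C,L,J_{<j}]\big), &\E[2Y-1\mid\mathrm{pa}(Y)]&=\tfrac12V_*\textstyle\prod U .
\end{align*}
Here $2\le j\le r$, the probes are defined in order, $V_*$ is the spine parent of $Y$, and the product is over all keys. All table entries lie in $[1/4,3/4]$.

To compute the mean of $Y$, integrate backward along the spine. Each plain edge contributes a factor $1/2$. Each keyed edge contributes $1/4$, since $\E[U(U+\kappa)]=1$. Thus $\E_t[Y]=\frac12+c_2t$ for a constant $c_2>0$, and $\E_0[Y]=\frac12$.

\paragraph{Pushing.} Under $P_0$, all indicators are independent fair coins. Under $P_t$ they are fair except where stated below. For a collection $Z$ of variables, let $\Lambda(Z)$ be the ratio of its mass functions under $P_t$ and $P_0$. Discarding variables replaces this ratio by its conditional expectation under $P_0$.

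Suppose the current ratio is $1+g$. Let the next indicator equal $1$ with probability
\begin{equation}\label{eq:push}
\tfrac12(1+y),\qquad y=-\frac{g}{1+g}.
\end{equation}
The ratio then becomes $1$ if the indicator is $1$, and $1+2g$ if it is $0$. We call this a \emph{push}.

We start from the ratio $1+tX$. Each opening indicator pushes as long as all earlier ones are $0$. If some opening indicator is $1$, all later indicators will be fair, and the ratio of the full data is exactly $1$. If all are $0$, the entire observation is $W_{m+1}$. It therefore suffices to arrange that $\Lambda(W_{m+1})=1+O(\eps)$.

Call a value $w$ of $W_i$ \emph{active} if all opening indicators, and all direct indicators of earlier blocks, are $0$ in it. An active value shows only indicators and variables $F_j$, $J_j$ and $L$. So the event $\{W_i=w\}$ is determined by the parents of any indicator of block $i$, and the tables of these indicators may depend on it. We maintain the invariant
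\begin{equation}\label{eq:inv}
\Lambda(W_i,C_i)=1+g_i(W_i,C_i)+O(\eps),\qquad\E_0[g_i\mid W_i]=0,\qquad\|g_i\|\lesssim\delta\eps^{s_i},
\end{equation}
with $g_i=0$ at inactive values. We take $C_{m+1}$ to be a constant, so \eqref{eq:inv} for $i=m+1$ is the desired conclusion. For $i=1$ the invariant holds, with $g_1$ a constant multiple of $t\,\E_0[X\mid C_1]$ at the active value.

\paragraph{The indicators of block $i$.} Assume \eqref{eq:inv}, fix an active $w$, and write $g(C)=g_i(w,C)$. As long as all earlier indicators of the block are $0$, we would like each indicator to push, starting from the ratio $1+g(C)$. The direct indicators have parent $C$, so they do so. For $O^{F_j}$, formula \eqref{eq:push} asks for a function $y_j(C)=O(\|g\|)$, but $C$ is not a parent. We use instead the probability $\frac12(1+x_j)$, where $x_j$ is a function of $(K_j,H_j,L,J_{\le j})$ with
\begin{equation}\label{eq:emulate}
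\E_0[x_j\mid C,H_j,L,J_{\le j}]=y_j(C),\qquad\|x_j\|\lesssim\|g\|/\kappa_j .
\end{equation}

To see that $x_j$ exists, fix $H_j$, $L$ and $J_{\le j}$. Then
\begin{equation}\label{eq:posterior}
P_0(K_j=k\mid C=c,H_j,L,J_{\le j})\ \propto\ (1+\tfrac12kH_j)\big(1+\kappa_jk\,b_j(c)\big).
\end{equation}
For $j=1$ we have $b_1(c)=cJ_1/4$. For $j\ge2$,
\[
b_j(c)=\frac14\,\frac{\sum_uu\,f(u,c)}{\sum_uf(u,c)},\qquad f(u,c)=P_0(J_{\le j}\mid H_{j-1}=u,C=c,L).
\]
If all $\kappa$'s are zero, the variables $H_1,\dots,H_r$ are uniform and independent of each other and of $C$. By induction on $j$, the centering terms in the probes then vanish, and $f(u,c)=2^{-j}(1+cuJ_j/4)$. By continuity in the $\kappa$'s, $b_j(c)=cJ_j/16+o(1)$ as $\eps\to0$.

In all cases $|b_j(1)-b_j(-1)|\gtrsim1$ for small $\eps$. So the $2\times2$ matrix in \eqref{eq:posterior} has absolute determinant of order $\kappa_j$, and inverting it gives \eqref{eq:emulate}. Since $\|x_j\|\lesssim\delta$, all indicator tables lie in $[1/4,3/4]$ when $\delta$ is small.

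\paragraph{The observations of block $i$.} The new table ratios are bounded, so the error $O(\eps)$ in \eqref{eq:inv} contributes $O(\eps)$ to all later ratios. Let $\widetilde\Lambda$ denote ratios computed without this error. We have $\widetilde\Lambda=1$ if $W_i$ is inactive or some direct indicator of block $i$ is $1$. So fix an active $w$ and values of the indicators of the block, with all direct ones equal to $0$. The ratio of the substantive variables of the block is then $1+2^{2r-1}g(C)$ times a product of factors $1\pm x_j$. The product runs up to the first $j$ with $O^{F_j}=1$, or up to $r$ if there is none.

Let $\mathcal G_j$ be generated by $W_i$, all $F$'s and $J$'s of the block, $H_j$, and the pairs $(H_{j'},K_{j'})$ with $j'>j$. These $\sigma$-fields decrease with $j$, and $x_{j'}$ is $\mathcal G_j$-measurable for $j'>j$. All parents of the probes $J_{j'}$ with $j'>j$ are $\mathcal G_j$-measurable. Hence the law of $K_j$ given $\mathcal G_j$ is \eqref{eq:posterior}, and $\E_0[x_j\mid\mathcal G_j]=y_j(C)$. Conditioning on $\mathcal G_1,\dots,\mathcal G_r$ in turn therefore replaces each $x_j$ by $y_j(C)$, exactly as if all indicators had pushed.

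It follows that $\widetilde\Lambda(W_{i+1})=1$ unless every indicator of the block is $0$. In that case
\[
\widetilde\Lambda(W_{i+1})=1+2^{3r-1}\,\E_0[g(C)\mid W_i=w,L,J_1,\dots,J_r].
\]
By their centering, $J_2,\dots,J_r$ are fair signs independent of $(W_i,C,L,J_1)$. Moreover,
\[
P_0(L=l,J_1=u\mid W_i=w,C=c)=\tfrac14\big(1+8^{-r}\kappa_1\cdots\kappa_r\,clu\big).
\]
Since $\E_0[g(C)\mid W_i=w]=0$, equation \eqref{eq:product} gives
\begin{equation}\label{eq:obs}
\widetilde\Lambda(W_{i+1})=1+O(\|g\|\kappa_1\cdots\kappa_r)=1+O(\eps).
\end{equation}

\paragraph{The effect on the next block.} Let $\mathcal H$ be generated by $W_i$, all $F$'s, $J$'s and $H$'s of the block, $K_1$ and $C_{i+1}$. Given $\mathcal H$, the variables $K_2,\dots,K_r$ are independent. The law of $K_j$ is proportional to $(1+\frac12kH_j)(1+\frac14\kappa_jkH_{j-1})$, which is within $O(\kappa_j)$ of \eqref{eq:posterior}. Thus, for $j\ge2$,
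\[
\E_0[x_j\mid\mathcal H]=y_j(C)+O(\kappa_j\|x_j\|)=O(\|g\|).
\]
The function $x_1$ is $\mathcal H$-measurable and has size $O(\|g\|/\kappa_1)=O(\delta\eps^{s_{i+1}})$. Consequently $\widetilde\Lambda(W_{i+1},C_{i+1})=1+O(\delta\eps^{s_{i+1}})$. Define
\[
g_{i+1}=\widetilde\Lambda(W_{i+1},C_{i+1})-\widetilde\Lambda(W_{i+1}).
\]
This function vanishes at inactive values, has conditional mean zero given $W_{i+1}$, and has size $O(\delta\eps^{s_{i+1}})$. Together with \eqref{eq:obs}, this proves \eqref{eq:inv} for $i+1$.

The observed laws of $P_t$ and $P_0$ are therefore within $O(\eps)$. Give arm $1$ the law $P_{\delta\eps^s}$ in one instance and $P_{-\delta\eps^s}$ in the other. Give all other arms the law $P_0$. This proves part (b) with $c_0=c_2\delta$. \qed

\subsection{Proof of Corollary~\ref{co:main}}

Part (a) of Theorem~\ref{th:main} and \eqref{eq:holder} give $\Psi(T)\lesssim T^{1-s/2}$. Part (b) with $\eps=T^{-1/2}$ gives the reverse bound. By Theorems~\ref{th:upper} and~\ref{th:lower}, the exponent of $G_s$ is $1-s/2$.

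For estimation, report the mean of an instance whose observed law is closest to $\widehat Q_a$. By part (a) and Jensen's inequality, the expected error is $O(\E\|\widehat Q_a-Q_a\|^s)=O(N^{-s/2})$. For the lower bound, use part (b) with $\eps$ a small multiple of $N^{-1/2}$. The laws of $N$ observations then have divergence at most $1/2$, and the means differ by order $N^{-s/2}$. Pinsker's inequality shows that every estimator has expected error of this order in one of the two instances.

As $s$ ranges over the rationals in $(0,1)$, the exponent $1-s/2$ ranges over the rationals in $(1/2,1)$. By Theorem~\ref{th:dich}, the graph $A\to Y$ with an isolated indicator has exponent $1/2$. The binary graph $A\to Y\to O^Y\leftarrow A$ has exponent $1$, since the two instances in the proof of that theorem have all entries in $[1/4,3/4]$. Corollary~\ref{co:rational} excludes every other value. \qed

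\end{document}
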